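# HiPPO Admits Non-Hilbert State Spaces, up to a Sharp $\sqrt{\log\log N}$ Barrier for Normalized Lattice Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinite-dimensional HiPPO of Takabatake and Yaguchi acts on $L^2([0,N])$, and its authors suggest carrying it over to other function spaces. We study how far this is possible among lattice norms if the propagator must stay bounded uniformly in time and in $N$. We treat both the HiPPO matrix and the operator that it discretizes. Among norms that give each unit cell norm one, we construct stable norms that are not equivalent to any Hilbert norm. We then prove that two of them bound every other stable norm of this kind from above and below, on vectors in the matrix case and on step functions in the operator case. On these states, the largest possible departure from the $L^2$ norm has order $\sqrt{\log\log N}$. Under two regularity conditions, we also obtain a necessary and sufficient condition for stability.

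## 1 Introduction

Linear State Space Layers (LSSLs) process a long sequence by propagating a hidden state, and the HiPPO matrix [3] is a standard choice for the dynamics [4]. Its propagator is a contraction in the Euclidean norm in every dimension, so perturbations of the state are never amplified. Takabatake and Yaguchi [11] identified this matrix as a discretization of a weighted integral operator on $L^2([0,N])$, and computed the exponential of that operator in terms of Bessel functions. They conclude by proposing an extension from $L^2([0,N])$ to other spaces. For fixed $N$, their formula makes sense on many spaces. The question is whether the propagator remains bounded as $N$ grows.

Earlier analyses of HiPPO, such as [3, 5, 10], work in the Euclidean norm or at a fixed dimension. The closest result that we know concerns the Volterra operator $V$. Montes-Rodríguez, Sánchez-Álvarez and Zemánek [8] proved that $I-V$ is power bounded on $L^p([0,1])$ exactly when $p=2$, and found the growth rate for other $p$. A related obstruction appears in the inverse generator problem on $L^p$ [2]. These results might suggest that only Hilbert norms can work.

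In this paper, we consider general lattice norms and show that other norms do work, within a very small margin. We first prove a lower bound on the amplification in every lattice norm. It reflects the fact that HiPPO can move energy from position $k$ to positions as far away as $k^2$. We then turn this bound into a stability criterion for a regular class of norms. Finally, we identify the largest and smallest stable normalized norms on step functions. Each differs from the $L^2$ norm by a factor of order $\sqrt{\log\log N}$.

## 2 Background

**HiPPO and infinite-dimensional HiPPO.** Throughout, $\chi(x)=\sqrt{2x+1}$ and $N$ is a positive integer. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1.** In the *operator model* [11], $\Omega=[0,\infty)$ carries the Lebesgue measure $\mu$, and $T_t^N=\exp(t\mathcal F)$ acts on functions on $[0,N)$, where
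$$\mathcal Ff(x)=-\chi(x)\int_0^x\chi(y)f(y)\,dy-\tfrac12f(x).$$
In the *matrix model* [3], $\Omega=\{0,1,2,\dots\}$ carries the counting measure $\mu$, and $T_t^N=\exp(tA)$. Here $A$ is the $N\times N$ lower-triangular matrix with $A_{nn}=-(n+1)$ and $A_{nk}=-\chi(n)\chi(k)$ for $n>k$.

Every statement applies to both models unless we say otherwise. We write $\Omega_N=\Omega\cap[0,N)$ and extend functions on $\Omega_N$ by zero.

Both models are causal: the values of $T_t^Nf$ on $\Omega_n$, for $n\le N$, depend only on $f|_{\Omega_n}$ and not on $N$. We therefore often write $T_t$. In both models, the generator plus its adjoint equals $-I-\chi\otimes\chi$, so
$$\|T_t^N\|_{2\to2}\le e^{-t/2}.\tag{1}$$

**Lattice norms.** Let $e_n$ be the indicator of the cell $\Omega\cap[n,n+1)$. A *step function* is a finite sum $\sum_nh_ne_n$. For a function $f$, put $[f]=\sum_n\|fe_n\|_2\,e_n$.

**Definition 2.** A *lattice norm* is a norm $\|\cdot\|$ on the functions in $L^\infty(\Omega)$ of bounded support such that $|f|\le|g|$ implies $\|f\|\le\|g\|$. It is *normalized* if $\|e_n\|=1$ for all $n$. It is *cellwise Euclidean* if $\|f\|=\|[f]\|$ for all $f$. Using the induced operator norm, set
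$$m_N=\sup_{1/4\le t\le1}\|T_t^N\|,\qquad M=\sup_N\,\sup_{t\ge0}\|T_t^N\|.$$
The norm is *stable* if $M<\infty$.

Weighted $L^p$, Orlicz and mixed norms are lattice norms. In the matrix model, every state is a step function and every lattice norm is cellwise Euclidean. By causality, $m_N$ is nondecreasing in $N$, and clearly $m_N\le M$.

The norm does not change the input-output map of an LSSL. It determines how states and their perturbations are measured, and $M$ is the worst amplification of such a perturbation.

## 3 A Lower Bound for Every Lattice Norm

We first put the two models in a common form and then state the lower bound. The proofs are collected in Appendix A.

### 3.1 A common representation of the propagator

**Proposition 1.** For $x>y$ in $\Omega$, put $\alpha=y+\frac12$ and $\beta=x+\frac12$. The operator $T_t$ is the sum of a multiplication operator and the integral operator, with respect to $\mu$, whose kernel is
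$$K_t(x,y)=-e^{-t/2}\chi(x)\chi(y)\,w_{x,y}(t)\qquad(x>y).\tag{2}$$
The real function $w=w_{x,y}$ is smooth on $[0,\infty)$ and satisfies
$$w''+Qw=0\quad(t>0),\qquad w(0)=0,\qquad w'(0)=1,\tag{3}$$
where
$$Q(t)=\frac{\beta^2-\alpha^2}{t}\ \ \text{(operator model)},\qquad Q(t)=\frac{\beta^2-\alpha^2}{e^t-1}-\alpha^2\ \ \text{(matrix model)}.$$

In the operator model, this restates the Bessel formula of [11]: $w=\sqrt{t/D}\,J_1(2\sqrt{tD})$ with $D=\beta^2-\alpha^2$.

### 3.2 Transport of energy

**Definition 3.** A *plan* is a finitely supported array $\pi(k,n)\ge0$ indexed by nonnegative integers. Its *source* and *target* are
$$\pi^-=\sum_k\Big(\sum_n\pi(k,n)\Big)^{1/2}e_k,\qquad \pi^+=\sum_n\Big(\sum_k\pi(k,n)\Big)^{1/2}e_n.$$

Thus $\pi(k,n)$ is an amount of squared $L^2$ norm moved from cell $k$ to cell $n$.

**Theorem 1.** Let $R\ge1$, and let $\pi$ be a plan supported on pairs with
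$$256(k+1)\le n\le R(k+1)^2,\qquad n<N.\tag{4}$$
Then every lattice norm satisfies
$$\|\pi^+\|\le C\sqrt R\;m_N^3\,\|\pi^-\|.\tag{5}$$
The exponent $3$ cannot be lowered. For each $L\ge1$, there are a lattice norm with $M\le14L$, a dimension $N$, and a nonzero plan satisfying (4) with $R=1$, such that $\|\pi^+\|=L^3\|\pi^-\|$.

The proof applies the propagator three times. The first application spreads a cell over an interval of length about $k$. The second carries that interval to one of length about $n$, and the third focuses it on cell $n$. The restriction $n\lesssim k^2$ comes from the second application.

**Remark 1.** The first and third applications alone give $m_N\ge cN^{|1/p-1/2|}$ for the $L^p$ norm and $N\ge16$; see Lemmas 3 and 4. This is the analogue for HiPPO of the obstruction in [8].

## 4 The Stable State Spaces

### 4.1 A criterion for stability

Let $\Gamma$ be the supremum of $\|\pi^+\|/\|\pi^-\|$ over nonzero plans supported on pairs with
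$$k\le n\le(k+2)^2.\tag{6}$$
Let $S$ be the subsampling map $\sum h_ne_n\mapsto\sum h_{2n}e_n$ on step functions. It is bounded for every rearrangement-invariant norm and for every $L^p$ norm with a weight $(1+x)^a$, $a\in\mathbb R$.

**Theorem 2.**

(a) For a cellwise Euclidean lattice norm, $M\le C\sum_{i\ge0}\Gamma^{i+1}2^{-2^{i-1}}$.

(b) For a lattice norm in which $S$ is bounded, $\Gamma\le1+C\|S\|^9\sup_Nm_N^3$.

In particular, a cellwise Euclidean lattice norm in which $S$ is bounded is stable if and only if $\Gamma<\infty$.

For example, let $\|f\|=\|\rho f\|_2$, where $\rho$ equals $\rho_n>0$ on cell $n$ and $(\rho_n)$ is nondecreasing. Then $\|S\|\le1$ and $\Gamma=\sup_k\rho_{(k+2)^2}/\rho_k$. Every weight $\rho_n=\log^a(n+2)$ with $a\ge0$ is therefore stable, while every weight $\rho_n=(n+1)^\varepsilon$ with $\varepsilon>0$ is unstable.

### 4.2 The extremal normalized norms

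Put $d_0=0$ and $d_j=2^{2^j}$ for $j\ge1$. Let $B_j=\Omega\cap[d_j,d_{j+1})$, and let $P_j$ be multiplication by $\mathbb 1_{B_j}$. For $1\le q\le\infty$, define
$$\|f\|_{(q)}=\big\|(\|P_jf\|_2)_{j\ge0}\big\|_{\ell^q}.$$
With dyadic blocks, these would be the norms of Herz [6]. Doubly exponential blocks are familiar from limiting approximation spaces [1]. For $q\ne2$, the norm $\|\cdot\|_{(q)}$ is not equivalent to a Hilbert norm, because it is the $\ell^q$ norm on the span of the $e_{d_j}$.

**Theorem 3.**

(a) For every $1\le q\le\infty$, the norm $\|\cdot\|_{(q)}$ is normalized and stable, with $M\le C$.

(b) For every normalized lattice norm and every step function $h$ supported in $\Omega_N$,
$$c\,m_{257N}^{-3}\,\|h\|_{(\infty)}\le\|h\|\le C\,m_{257N}^{3}\,\|h\|_{(1)}.\tag{7}$$

Define the *distortion* $\Delta_N$ of a norm as the supremum of $\max\{\|h\|/\|h\|_2,\ \|h\|_2/\|h\|\}$ over nonzero step functions supported in $\Omega_N$.

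**Corollary 1.** Let $N\ge4$ and $J=\lceil\log_2\log_2N\rceil$. Every normalized lattice norm satisfies
$$m_{257N}\ge c\,\big(\Delta_N/\sqrt J\big)^{1/3}.$$
In particular, a stable normalized lattice norm has $\Delta_N\le CM^3\sqrt J$. The stable norms $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(\infty)}$ have $\Delta_N=\sqrt J$.

**Remark 2.** In the operator model, (7) does not extend to all functions. Consider the normalized norm $\|f\|=\|fe_0\|_1+\|f\mathbb 1_{[1,\infty)}\|_2$, which is at most $\sqrt2\|f\|_2$. For $y<1$, the Bessel formula gives
$$\|K_t(\cdot,y)\|_2^2\le6te^{-t}\int_0^\infty J_1(u)^2\,\frac{du}u\le C.$$
Together with (1) and causality, this shows that the norm is stable. However, it is not bounded below by any multiple of the $L^2$ norm on $[0,1)$.

## 5 Conclusion

HiPPO can be moved from $L^2$ to non-Hilbert function spaces without losing uniform stability. Among normalized lattice norms, and on step functions, the room for doing so is bounded by $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(\infty)}$, and has order exactly $\sqrt{\log\log N}$. A larger departure requires giving up the normalization or the lattice property, or changing the dynamics. We have not characterized stability for lattice norms outside the class in Theorem 2.

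## A Proofs

### A.1 The Proof of Proposition 1

*Proof.* In the operator model, write $\mathcal F=-\mathcal E-\frac12I$. By [11, Lemma 2], $\mathcal E^j$ has kernel $\chi(x)\chi(y)D^{j-1}/(j-1)!$ for $x>y$, where $D=\int_y^x\chi^2=\beta^2-\alpha^2$. Summing the exponential series gives (2) with
$$w(t)=\sum_{j\ge0}\frac{(-D)^jt^{j+1}}{j!\,(j+1)!}.$$
This series satisfies $tw''=-Dw$ and the initial conditions. (The integral in equation (42) of [11] should carry a minus sign. Theorem 2 of that paper is unaffected.)

In the matrix model, write $A=-G-\frac12I$. For $x=n>y=k$, define $w$ by $(e^{-tG})_{nk}=-\chi(n)\chi(k)w(t)$. Then $w(0)=0$ and $w'(0)=1$.

For $s>0$, let $u=(s+G)^{-1}e_k$ and $\sigma_j=\sum_{i\le j}\chi(i)u_i$. Forward substitution gives $\sigma_k=\chi(k)/(s+\alpha)$ and, for $j>k$,
$$u_j=-\frac{\chi(j)\sigma_{j-1}}{s+j+\frac12},\qquad\sigma_j=\frac{s-j-\frac12}{s+j+\frac12}\,\sigma_{j-1}.$$
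Hence the Laplace transform of $w$ is
$$W(s)=\frac1{(s+\alpha)(s+\beta)}\prod_{j=k+1}^{n-1}\frac{s-j-\frac12}{s+j+\frac12}.$$
It follows that
$$(s^2-\alpha^2)W(s)=\prod_{j=k}^{n-1}\frac{s-j-\frac12}{s+j+\frac32}=\big((s+1)^2-\beta^2\big)W(s+1).$$
Subtracting $1$ from both sides and inverting the transform gives $w''-\alpha^2w=e^{-t}(w''-\beta^2w)$, which is (3). □

### A.2 Estimates for the Kernel

For real $b\ge4$, let
$$\mathcal R_b=\{(x,y)\in\Omega^2:\ b\le x\le2b,\ y\le b/4\}.$$
The next proof uses the classical Liouville transformation [9].

**Lemma 1.** There are absolute constants $c_0,C_0>0$ with the following property. Let $(x,y),(\tilde x,\tilde y)\in\mathcal R_b$. Put $w=w_{x,y}$, $\tilde w=w_{\tilde x,\tilde y}$ and $\eta=|x-\tilde x|+|\alpha^2-\tilde\alpha^2|/b$. Then:

(a) $|w(t)|\le C_0b^{-3/2}$ for $0\le t\le1$, and $|w'(1)|\le C_0b^{-1/2}$;

(b) $|w(t)-\tilde w(t)|\le C_0\eta\,b^{-3/2}$ for $\frac14\le t\le1$;

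(c) $\int_{1/4}^1|w(t)|\,dt\ge c_0b^{-3/2}$.

*Proof.* Put $\kappa(t)=tQ(t)$. This equals $\beta^2-\alpha^2$ in the operator model and $(\beta^2-\alpha^2e^t)\,t/(e^t-1)$ in the matrix model. Since $b\le\beta\le3b$ and $\alpha\le3b/8$, on $[0,1]$ we have
$$b^2/4\le\kappa\le9b^2,\qquad|\kappa'|\le Cb^2,\qquad|\kappa-\tilde\kappa|\le Cb\eta.$$

*Small times.* Let $r_0=1/(6b)$ and consider $0\le t\le r_0^2$. All maxima in this paragraph are over that interval. We have
$$w'(t)=1-\int_0^t\kappa(\tau)\frac{w(\tau)}\tau\,d\tau,\qquad\frac{|w(\tau)|}\tau\le\max|w'|,\qquad\kappa r_0^2\le\frac14.$$
Thus $\max|w'|\le\frac43$, and then $|w'-1|\le\frac13$. So both $w'(t)$ and $w(t)/t$ lie in $[\frac23,\frac43]$. Subtracting the integral equations for $w$ and $\tilde w$ gives
$$\max|w'-\tilde w'|\le\tfrac14\max|w'-\tilde w'|+C\eta/b.$$
Hence $|w'-\tilde w'|$ and $|w-\tilde w|/t$ are at most $C\eta/b$.

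*Later times.* For $r_0\le r\le1$, put $z(r)=r^{-1/2}w(r^2)$, and define $\tilde z$ likewise. Then
$$z'=2r^{1/2}w'(r^2)-\tfrac12r^{-3/2}w(r^2),\qquad z''+4\kappa(r^2)z=\frac3{4r^2}z.$$
For a real function $\zeta$, let $H_\zeta=(\zeta'^2+4\kappa(r^2)\zeta^2)^{1/2}$, so that $|\zeta|\le H_\zeta/b$. The small-time bounds give
$$cb^{-1/2}\le H_z(r_0)\le Cb^{-1/2},\qquad H_{z-\tilde z}(r_0)\le C\eta b^{-3/2}.$$
If $\zeta''+4\kappa(r^2)\zeta=\frac3{4r^2}\zeta+F$, differentiation gives
$$\big|(H_\zeta^2)'\big|=\Big|\frac{3\zeta\zeta'}{2r^2}+2F\zeta'+8r\kappa'(r^2)\zeta^2\Big|\le C\Big(1+\frac1{br^2}\Big)H_\zeta^2+F^2.\tag{8}$$
The integral of $1+1/(br^2)$ over $[r_0,1]$ is at most $7$. Taking $\zeta=z$ and $F=0$, we obtain
$$cb^{-1/2}\le H_z\le Cb^{-1/2}\quad\text{on }[r_0,1].\tag{9}$$
Together with the small-time bounds, this proves (a).

For $\zeta=z-\tilde z$, we have $F=4(\tilde\kappa-\kappa)\tilde z$, so $|F|\le C\eta b^{-1/2}$. Gronwall's inequality applied to (8) gives $H_\zeta\le C\eta b^{-1/2}$. This proves (b).

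*The lower bound.* Let $I$ be an interval of length $\ell$. Its first and last thirds each contain a point where $|z|\le3\ell^{-1}\int_I|z|$. By the mean value theorem, $|z'|\le18\ell^{-2}\int_I|z|$ somewhere in $I$. Hence
$$\int_I|z'|\le18\ell^{-1}\int_I|z|+\ell\int_I|z''|.$$
Divide $[\frac12,1]$ into $\lceil b\rceil$ equal intervals. Since $|z''|\le Cb^2|z|$ there, summing gives $\int_{1/2}^1|z'|\le Cb\int_{1/2}^1|z|$. By (9),
$$cb^{-1/2}\le\int_{1/2}^1H_z\le\int_{1/2}^1\big(|z'|+6b|z|\big)\le Cb\int_{1/2}^1|z|.$$
The substitution $t=r^2$ gives (c). □

The next lemma limits how far energy can travel, uniformly in time.

**Lemma 2.** Let $k\ge1$ and $n\ge4k$ be integers. Let $Y\subset\Omega_k$ and $Z\subset\Omega\cap[n,\infty)$ be measurable. For all $t\ge0$ and all $N$,
$$\|\mathbb 1_ZT_t^N\mathbb 1_Y\|_{2\to2}\le C\,\frac kn+C\Big(\int_Y\chi^2\,d\mu\int_Zx^{-2}\,d\mu(x)\Big)^{1/2}.$$
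In particular, this norm is at most $Ck/\sqrt n$.

*Proof.* If $e^t>n^2/(8k^2)$, the claim follows from (1). Otherwise, we show that
$$e^{-t}w_{x,y}(t)^2\le Cx^{-3}\qquad(x\in Z,\ y\in Y).\tag{10}$$
Since $(x,y)\in\mathcal R_x$, Lemma 1(a) gives (10) when $t\le1$.

Now let $t>1$. Since $\alpha\le2k$, we have $\alpha^2e^t\le n^2/2\le\beta^2/2$. Therefore $Q(t)\ge\beta^2e^{-t}/2$ in both models. Moreover, $(w'^2+Qw^2)'=Q'w^2\le0$. By Lemma 1(a),
$$\tfrac12\beta^2e^{-t}w(t)^2\le w'(1)^2+Q(1)w(1)^2\le C/x,$$
which proves (10).

Thus $K_t(x,y)^2\le C\chi(y)^2x^{-2}$ on $Z\times Y$, and the Hilbert–Schmidt bound gives the first claim. The second follows from $\int_Y\chi^2d\mu\le2k^2$ and $\int_Zx^{-2}d\mu\le2/n$. □

### A.3 The Proof of Theorem 1

We use the following consequence of Grothendieck's inequality.

**Theorem 4** (Krivine; [7, Theorem 1.f.14]). Let $T$ be a bounded operator on a real Banach lattice. Every finite family $(f_i)$ satisfies
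$$\Big\|\Big(\sum_i|Tf_i|^2\Big)^{1/2}\Big\|\le K_G\|T\|\,\Big\|\Big(\sum_i|f_i|^2\Big)^{1/2}\Big\|,$$
where $K_G<2$ is Grothendieck's constant.

We apply it to the completion of the real space $L^\infty(\Omega_N)$ in the given lattice norm. For bounded functions, the square functions above have their pointwise meaning.

Let $g,h\in L^\infty(\Omega_N)$ be nonnegative. We say that $g$ *reaches $h$ with efficiency $\gamma$* if there are finitely many continuous maps $t\mapsto f_i(t)$ from $[\frac14,1]$ to real $L^\infty(\Omega_N)$ such that, pointwise,
$$\sum_if_i(t)^2\le g^2\ \text{ for every }t,\qquad\sum_i\Big(\int_{1/4}^1|T_tf_i(t)|\,dt\Big)^2\ge\gamma^2h^2.$$
This relation does not involve the lattice norm.

**Lemma 3.** Suppose that $g_j$ reaches $h_j$ with efficiency $\gamma$ for finitely many $j$, and let $\lambda_j\ge0$. Then
$$\gamma\,\Big\|\Big(\sum_j\lambda_jh_j^2\Big)^{1/2}\Big\|\le2m_N\Big\|\Big(\sum_j\lambda_jg_j^2\Big)^{1/2}\Big\|.$$

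*Proof.* Let $f_{ji}(t)$ be the corresponding families, and put
$$\Phi(t)=\Big(\sum_{j,i}\lambda_j|T_tf_{ji}(t)|^2\Big)^{1/2}.$$
Minkowski's inequality gives $\gamma(\sum_j\lambda_jh_j^2)^{1/2}\le\int_{1/4}^1\Phi(t)\,dt$ pointwise. The map $\Phi$ is continuous in the supremum norm, and $\|f\|\le\|\mathbb 1_{\Omega_N}\|\,\|f\|_\infty$ on $\Omega_N$. Approximating by Riemann sums, we get $\|\int\Phi\|\le\int\|\Phi\|$. Finally, Theorem 4 gives $\|\Phi(t)\|\le2m_N\|(\sum_j\lambda_jg_j^2)^{1/2}\|$. □

For an integer $a\ge1$, let $I_a=\Omega\cap[a,2a)$ and $\phi_a=a^{-1/2}\mathbb 1_{I_a}$.

**Lemma 4.** The following hold whenever the functions involved are supported in $\Omega_N$.

(i) $e_k$ reaches $\phi_{4(k+1)}$ with efficiency $c$.

(ii) If $b\ge8a$, then $\phi_a$ reaches $\phi_b$ with efficiency $c\min\{1,a/\sqrt b\}$.

(iii) If $n\ge8$, then $\phi_{\lfloor n/8\rfloor}$ reaches $e_n$ with efficiency $c$.

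*Proof.* Fix an absolute $\delta\in(0,1]$ with $C_0\delta\le c_0/2$ and $C_0^2\delta\le c_0^2/2$.

Let $b\ge4$ be an integer. Suppose that $\alpha^2=(y+\frac12)^2$ varies by at most $\delta b$ on a measurable set $Y\subset\Omega\cap[0,b/4]$, and choose $y_0\in Y$. For $x\in I_b$ and $\frac14\le t\le1$, Lemma 1(b) gives
$$|T_t\mathbb 1_Y(x)|\ge e^{-1/2}\chi(x)\big(|w_{x,y_0}(t)|-C_0\delta b^{-3/2}\big)\int_Y\chi\,d\mu.$$
By Lemma 1(c) and $\chi(x)\ge\sqrt b$,
$$\int_{1/4}^1|T_t\mathbb 1_Y(x)|\,dt\ge\frac cb\int_Y\chi\,d\mu\qquad(x\in I_b).\tag{11}$$
This also holds trivially for empty $Y$.

(i) Take $b=4(k+1)$ and $Y=\Omega\cap[k,k+\delta)$. On $Y$, the quantity $\alpha^2$ varies by at most $(2k+3)\delta\le\delta b$. Also, $\int_Y\chi\,d\mu\ge\delta\sqrt b/2$. By (11), the single function $\mathbb 1_Y\le e_k$ has the required property.

(ii) Put $\ell=\min\{a,\delta b/(5a)\}$. Divide $[a,2a)$ into $\nu=\lceil a/\ell\rceil\le2a/\ell$ equal half-open intervals, and let $Y_i$ be their intersections with $\Omega$. Since $2\alpha\le5a$ on $I_a$, inequality (11) applies to each $Y_i$.

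Set $f_i=a^{-1/2}\mathbb 1_{Y_i}$, so that $\sum_if_i^2=\phi_a^2$. We have $\chi\ge\sqrt a$ on $I_a$ and $\sum_i\mu(Y_i)=a$. Hence, on $I_b$,
$$\sum_i\Big(\int_{1/4}^1|T_tf_i|\,dt\Big)^2\ge\frac c{b^2}\sum_i\mu(Y_i)^2\ge\frac{ca^2}{b^2\nu}\ge\frac{ca\ell}{b^2}\ge\frac cb\min\Big\{1,\frac{a^2}b\Big\}.$$

(iii) Let $b=\lfloor n/8\rfloor$, so that $n/16\le b\le n/8$. Divide cell $n$ into $\nu\le\lceil1/\delta\rceil$ nonempty pieces of diameter at most $\delta$, and choose a point $x_i$ in each. Every pair $(x,y)$ with $x$ in cell $n$ and $y\in I_b$ lies in $\mathcal R_n$. Define $f_i(t)$ to vanish outside $I_b$, and put
$$f_i(t)(y)=\nu^{-1/2}C_0^{-1}n^{3/2}\,w_{x_i,y}(t)\,b^{-1/2}\qquad(y\in I_b).$$
By Lemma 1(a), $\sum_if_i(t)^2\le\phi_b^2$.

For $x$ in the $i$-th piece and $y\in I_b$, Lemma 1 and the Cauchy–Schwarz inequality give
$$\int_{1/4}^1w_{x,y}\,w_{x_i,y}\,dt\ge(c_0^2-C_0^2\delta)\,n^{-3}\ge\tfrac12c_0^2\,n^{-3}.$$
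Consequently,
$$\int_{1/4}^1|T_tf_i(t)(x)|\,dt\ge c\,\chi(x)\,n^{3/2}b^{-1/2}\int_{I_b}\chi(y)\int_{1/4}^1w_{x,y}\,w_{x_i,y}\,dt\,d\mu(y)\ge c\,\frac bn\ge c.$$
This proves (iii). □

*Proof of Theorem 1.* For each $(k,n)$ in the support of $\pi$, put $a=4(k+1)$ and $b=\lfloor n/8\rfloor$. Condition (4) gives $b\ge8a$ and $a/\sqrt b\ge R^{-1/2}$. By Lemma 4, each function in the chain
$$e_k,\quad\phi_a,\quad\phi_b,\quad e_n$$
reaches the next, with efficiencies $c$, $cR^{-1/2}$ and $c$. All four are supported in $\Omega_N$. Apply Lemma 3 at each of the three stages, with index $j=(k,n)$ and weight $\lambda_j=\pi(k,n)$. The first square function is $\pi^-$ and the last is $\pi^+$. This proves (5).

For sharpness, let $s$ be a large integer. Partition $\Omega$ into the following four sets:

- $Y_0$ is cell $s^2$;
- $Y_1=\Omega_{s^3}\setminus Y_0$;
- $Y_3$ is cell $s^4$;
- $Y_2$ is the rest of $\Omega$.

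Let $\rho=L^j$ on $Y_j$, and put $\|f\|=\|\rho f\|_2$. Then
$$\|T_t^N\|\le\sum_{i,j=0}^3L^{i-j}\,\|\mathbb 1_{Y_i}T_t^N\mathbb 1_{Y_j}\|_{2\to2}.$$
By (1), each of the thirteen terms with $i-j\le1$ is at most $L$. For $(i,j)=(2,0)$ and $(3,0)$, Lemma 2 with $k=s^2+1$ and $n=s^3$ bounds the $L^2$ operator norm by $Cs^{-1/2}$. For $(i,j)=(3,1)$, Lemma 2 with $k=s^3$ and $n=s^4$ bounds it by $Cs^{-1}$. Hence $M\le14L$ for large $s$.

The unit mass at $(k,n)=(s^2,s^4)$ satisfies (4) with $R=1$ when $s\ge17$ and $N>s^4$. For this plan, $\|\pi^+\|=L^3$ and $\|\pi^-\|=1$. □

### A.4 The Proof of Theorem 2

By causality, $T_t^N=\sum_{i\ge0}U_i$, where $U_i=\sum_jP_{j+i}T_t^NP_j$ and the sums are finite. Put
$$\varepsilon_i=\sup_{j,t,N}\|P_{j+i}T_t^NP_j\|_{2\to2}.$$
By (1), $\varepsilon_i\le1$. For $i\ge2$, apply Lemma 2 with $k=d_{j+1}\ge4$ and $n=d_{j+i}=k^{2^{i-1}}$. It bounds the norm of the $j$-th block by $Ck^{1-2^{i-2}}\le C4^{1-2^{i-2}}$. Therefore
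$$\varepsilon_i\le C\,2^{-2^{i-1}}\qquad(i\ge0).\tag{12}$$

*Proof of (a).* Every integer $k\in B_j$ satisfies $d_{j+1}\le(k+2)^2$. So (6) permits a move from $k$ to any later integer in $B_j$, and also to $d_{j+1}$.

First let $g=U_0f$, and fix $j$. For integers $n\in B_j$, put
$$F_n=\sum_{l=d_j}^n\|fe_l\|_2^2,\qquad G_n=\sum_{l=d_j}^n\|ge_l\|_2^2,$$
with $F_{d_j-1}=G_{d_j-1}=0$. Causality and (1) give $G_n\le F_n$. For integers $k,n\in B_j$, let $\pi(k,n)$ be the length of $[F_{k-1},F_k)\cap[G_{n-1},G_n)$. It vanishes when $k>n$.

Combining all $j$ gives a plan satisfying (6), with $\pi^+=[g]$ and $\pi^-\le[f]$. Thus $\|U_0f\|\le\Gamma\|f\|$.

Next let $g=U_if$ with $i\ge1$, and put $s_j=\|P_jf\|_2$. One plan moves the energy of $[f]$ in each $B_j$ to cell $d_{j+1}$. A further $i-1$ plans each move the energy in every cell $d_l$ to cell $d_{l+1}$. Hence
$$\Big\|\sum_js_je_{d_{j+i}}\Big\|\le\Gamma^i\|f\|.$$
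A last plan spreads the energy $\|P_{j+i}g\|_2^2\le\varepsilon_i^2s_j^2$ from cell $d_{j+i}$ over $B_{j+i}$, with target $[g]$. Therefore $\|U_if\|\le\varepsilon_i\Gamma^{i+1}\|f\|$. Summing over $i$ and using (12) proves (a). □

*Proof of (b).* Let $\pi$ satisfy (6). Define $\tilde\pi(k,512n)=\pi(k,n)$ for $n\ge1$, and let $\tilde\pi$ vanish elsewhere. For these pairs,
$$256(k+1)\le512n\le2048(k+1)^2,$$
so Theorem 1 applies to $\tilde\pi$ with $R=2048$ and $N$ large. Moreover,
$$\pi^+=\sqrt{\pi(0,0)}\,e_0+S^9\tilde\pi^+,\qquad\sqrt{\pi(0,0)}\,e_0\le\pi^-,\qquad\tilde\pi^-\le\pi^-.$$
The bound on $\Gamma$ follows. □

### A.5 The Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* (a) Each cell lies in one block, so $\|e_n\|_{(q)}=1$. Since $\|P_{j+i}U_if\|_2\le\varepsilon_i\|P_jf\|_2$, we have $\|U_if\|_{(q)}\le\varepsilon_i\|f\|_{(q)}$. By (12), $M\le\sum_i\varepsilon_i\le C$.

(b) Write $m=m_{257N}$. We first show that every step function $h=\sum h_ke_k$ supported in a single set $B_j\cap\Omega_N$ satisfies
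$$c\,m^{-3}\|h\|_2\le\|h\|\le C\,m^3\|h\|_2.\tag{13}$$

For the left inequality, put $n=256\min\{d_{j+1},N\}$ and $\pi(k,n)=|h_k|^2$. Since $d_{j+1}\le4(d_j+1)^2$, this plan satisfies (4) with $R=1024$ in dimension $257N$. Its source is $|h|$ and its target is $\|h\|_2e_n$. Theorem 1 and the normalization give $\|h\|_2\le Cm^3\|h\|$. Taking $h=e_0$ also shows that $m\ge c$.

For the right inequality, suppose first that $j\ge3$. Put $k=d_j/256-1$ and $\pi(k,n)=|h_n|^2$. On the support of this plan,
$$256(k+1)=d_j\le n<d_j^2=2^{16}(k+1)^2.$$
Its source is $\|h\|_2e_k$ and its target is $|h|$, so Theorem 1 gives $\|h\|\le Cm^3\|h\|_2$. If $j\le2$, then $h$ occupies at most $256$ cells, and $\|h\|\le\sum|h_k|\le16\|h\|_2\le Cm^3\|h\|_2$. This proves (13).

For a general step function on $\Omega_N$, combine (13) with
$$\max_j\|P_jh\|\le\|h\|\le\sum_j\|P_jh\|$$
to obtain (7). □

*Proof of Corollary 1.* Exactly the blocks $B_0,\dots,B_{J-1}$ meet $\Omega_N$. For $h$ supported in $\Omega_N$, this gives
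$$J^{-1/2}\|h\|_2\le\|h\|_{(\infty)}\le\|h\|_2\le\|h\|_{(1)}\le J^{1/2}\|h\|_2.$$
Hence (7) implies $\Delta_N\le Cm_{257N}^3\sqrt J$. Both outer inequalities are equalities for $h=\sum_{j<J}e_{d_j}$, so the two extremal norms have $\Delta_N=\sqrt J$. □
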